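# Deciphering Raw Data without Full Rank: Sharp Limits of Location Signals for Sparse Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base can supervise a classifier through the locations that labels occupy in its facts. Tao et al. (2024) proved that minimising a location-based risk recovers the true posterior when an associated matrix has rank equal to the number $c$ of labels. We determine how far this condition can be lowered when each input is compatible with at most $k$ labels. Our results concern population minimisers of the same risk, with facts drawn uniformly within each concept. The smallest workable rank is exactly $\min\{c,2k+1\}$. For random two-concept knowledge bases over sequences of length $m$, with enough clauses and $k$ fixed, the rank criterion fails once $c>m+1$, yet recovery persists up to the sharp threshold $\ln c=m/(2ek)$. Low rank has a price. At fixed rank $r\ge3$, recovering deterministic labels requires $\Omega(c^{(r-1)/(r-2)})$ symbols in the ground facts, and under label noise a minimiser can have $\Omega(c^{2/(r-2)})$ times the Bayes error. One family of knowledge bases, built from rational points on a sphere, attains both bounds.

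## 1 Introduction

Neuro-symbolic systems learn to perceive symbols from unlabelled sequences that are known to satisfy a knowledge base. Some knowledge bases support this and others do not, so a test that can be run before training is valuable.

Tao et al. (2024) supplied such a test. Their probability matrix records how often each label appears at each location under each target concept. If the matrix has full row rank, then minimising their target-location-based risk (TL-Risk) recovers the posterior of the labels. In their experiments, rank deficiency also predicted failure.

Full rank requires at least as many location–concept pairs as labels. It therefore excludes every task with short sequences, few concepts and a large alphabet. The requirement guards against inputs that are ambiguous among many labels at once, whereas a handwritten symbol usually has only one or two plausible readings. We ask how much of the criterion is needed for such data, and what is lost by giving it up.

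**Contributions.** We study population minimisers of the TL-Risk when every posterior has at most $k$ nonzero entries. By a standard equivalence from compressed sensing, recovery then depends on the faces of the polytope spanned by the rows of the matrix. We determine what knowledge bases with uniformly drawn facts can achieve under this criterion.

- Rank $\min\{c,2k+1\}$ is necessary, and the rule "the sequence is sorted" attains it (Theorem 1).
- A random knowledge base with enough clauses deciphers exponentially more labels than the rank criterion permits. We find the exact exponent for every fixed $k$ (Theorem 2).
- At each fixed rank $r\ge3$, we determine up to constants the least size needed to decipher deterministic labels, and the least worst-case amplification of the Bayes error (Theorems 3 and 4).

## 2 Preliminaries

**Neuro-Symbolic Learning.** The labels are $[c]=\{0,\dots,c-1\}$. For each target concept $\tau$, a knowledge base $B$ defines a set of *facts*
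$$\mathcal S(\tau)=\{Y\in[c]^m : B\cup Y\models\tau\}.$$
If there are $N$ facts in total, the *size* of $B$ is $mN$. We adopt the uniform assumption of Tao et al. (2024): a concept is drawn, and then $Y$ is drawn uniformly from $\mathcal S(\tau)$. Every concept and every label is assumed to have positive probability.

Let $\iota$ be a uniformly random location and let $y=y_\iota$. The raw input $x$ is drawn from a law $p(x\mid y)$ that depends only on $y$. An *input distribution* is any choice of these laws on any input space. We write $\eta(x)=p(y=\cdot\mid x)$ for the posterior, a point of the probability simplex $\Delta_c$.

**Location Signals.** The *signal* of an instance is $o=(\iota,\tau)$. The probability matrix has entries $Q_{jo}=p(o\mid y=j)$ and rows $Q_j$. The TL-Risk of a predictor $g$ is
$$\mathcal R_{\rm TL}(g)=-\mathbb E\log\,(Q^\top g(x))_o .$$
We minimise over all measurable $g$ with values in $\Delta_c$, the closure of the softmax outputs. Since $p(o\mid x)=(Q^\top\eta(x))_o$, Gibbs' inequality shows that $g$ is a minimiser exactly when
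$$Q^\top g(x)=Q^\top\eta(x)\quad\text{almost surely.}\tag{1}$$
The rank criterion, $\operatorname{rank}Q=c$, makes the solution of (1) unique for every $\eta$.

The *count vector* $n_j$ lists, for each signal $(i,\tau)$, the number of facts in $\mathcal S(\tau)$ with $y_i=j$. The matrix $Q$ is obtained from the count vectors by positive scalings of rows and columns.

## 3 Theoretical Analysis

We begin with a small task that violates the rank criterion and is nevertheless deciphered. We then turn to typical knowledge bases, and finally to the best possible ones.

### 3.1 Face Criterion

**Example 1.** Take ten labels and one concept, which holds when $y_0\le y_1\le y_2$. The count vectors are
$$n_j=\left(\tbinom{11-j}{2},\ (j+1)(10-j),\ \tbinom{j+2}{2}\right),$$
so $Q$ has rank 3. Their entries always sum to 66 and span the quadratic polynomials in $j$. Thus (1) says that $g(x)$ and $\eta(x)$ have the same mean and variance. If $x$ determines its label, that variance is zero, which forces $g(x)=\eta(x)$.

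Call a knowledge base **$k$-decipherable** if $\eta$ is the almost surely unique minimiser of the TL-Risk for every input distribution whose posteriors have at most $k$ nonzero entries. The learner is not told which entries these are. The case $k=1$ is that of deterministic labels, and the case $k=c$ is the rank criterion.

Call $S\subseteq[c]$ a **face** if some linear functional vanishes on $Q_j$ for $j\in S$ and is positive on $Q_j$ for $j\notin S$. Positive scalings preserve faces, so count vectors may be used in place of rows.

**Proposition 1** (after Donoho and Tanner 2005). *A knowledge base is $k$-decipherable if and only if every set of at most $k$ labels is a face.*

**Theorem 1.** *Every $k$-decipherable knowledge base has $\operatorname{rank}Q\ge\min\{c,2k+1\}$. For all $c$ and $k$, the knowledge base with the single concept $y_0\le\dots\le y_{2k}$ is $k$-decipherable and has exactly this rank.*

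Both statements are proved in Appendix A.1. The underlying geometry is that of neighbourly and cyclic polytopes (Gale 1963). Theorem 1 shows that a one-line rule realises the extremal polytope.

### 3.2 Random Knowledge Bases

Tao et al. (2024) tested their criterion on random formulas in disjunctive normal form with two labels. We consider the following model with $c\ge2$ labels. Each $Y\in[c]^m$ independently becomes a clause with probability $\theta$. The clauses are the facts of the concept `positive`, and all other sequences are the facts of `negative`. Both $c$ and $\theta$ may depend on $m$.

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$, and suppose that $(mc)^6\le\theta c^m\le c^m/2$. Then $\operatorname{rank}Q\le m+1$ always holds. With probability tending to one as $m\to\infty$:*

1. *if $\ln c\le(1-\varepsilon)\dfrac{m}{2ek}$, the knowledge base is $k$-decipherable;*
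2. *if $\ln c\ge(1+\varepsilon)\dfrac{m}{2ek}$, it is not.*

Appendix A.2 contains the proof. For deterministic labels, the rank criterion stops at $m+1$ labels, while the TL-Risk succeeds up to about $1.2^m$ labels. The threshold does not depend on the clause density within the stated range, which includes formulas of size polynomial in $m$ and $c$.

**Remark.** Donoho and Tanner (2009) found the constant $2e$ for Gaussian polytopes with subexponentially many points. Here the number of points is exponential and $k$ is fixed, and we give a direct argument. The obvious supporting hyperplane, normal to the nearest point of a proposed face, may be obstructed by other points. We add these points to the face one at a time and show that the process stops after $O(k)$ steps.

### 3.3 The Price of Low Rank

Rank 3 already deciphers any number of deterministic labels. Two costs remain. First, the count vectors are integer vectors, so they must be long to form many distinct extreme rays. Second, labels may be only nearly deterministic.

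To measure the second cost, define the **amplification factor** $A(B)$ as the least $A\ge1$ such that
$$\Pr\big[\arg\max_j g_j(x)\ne y\big]\le A\cdot\mathbb E\big[1-\max_j\eta_j(x)\big]$$
for every input distribution, sparse or not, and every minimiser $g$ of the TL-Risk. Set $A(B)=\infty$ if no such number exists. The expectation on the right is the Bayes error, so full rank gives $A(B)=1$.

**Theorem 3.** *Suppose that $\operatorname{rank}Q=r\ge3$. For any sequence length and any number of concepts:*

1. *if $B$ is 1-decipherable, its size is at least $a_r\,c^{(r-1)/(r-2)}$, where $a_r>0$ depends only on $r$;*
2. *$A(B)\ge a\,c^{2/(r-2)}$, where $a>0$ is an absolute constant.*

**Theorem 4.** *For every $r\ge3$ and all sufficiently large $c$, there is a 1-decipherable knowledge base $B$ with one concept, length $r$ and rank $r$ such that*
$$\operatorname{size}(B)=O_r\big(c^{(r-1)/(r-2)}\big)\qquad\text{and}\qquad A(B)=O_r\big(c^{2/(r-2)}\big).$$

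The proofs are in Appendices A.3 and A.4. For example, the optimal number of facts for a single concept on triples is $\Theta(c^2)$, whereas sorted triples use $\Theta(c^3)$.

**Remark.** By Theorem 3, a bounded amplification factor requires rank $\Omega(\log c)$. A variant of our construction achieves $A(B)\le24$ with rank $O(\log c)$ for large even $c$. The lower bounds limit guarantees that hold for every minimiser of the TL-Risk. They do not apply to learners that select among minimisers or use correlations within a sequence.

## 4 Benchmark Tasks Revisited

Rank deficiency predicted failure in the experiments of Tao et al. (2024), although their labels are nearly deterministic. Both of their families of rank-deficient tasks also violate the face criterion with $k=1$.

**Random Boolean Formulas.** These tasks have two labels. By Theorem 1, being 1-decipherable is equivalent to full rank whenever $c\le3$.

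**Handwritten Equations.** On additive equations, accuracy dropped once the base exceeded 5. Sequence lengths vary in this task, but count vectors and faces are defined as before.

**Proposition 2.** *Let the facts be the correct equations $u+v=w$ in base $b\ge6$, without leading zeros, whose lengths lie in any given finite set. Let the concept be the length. Then $n_2+n_4=2n_3$, so the knowledge base is not 1-decipherable.*

Appendix A.5 gives the calculation. In particular, longer equations cannot repair the TL-Risk on this task.

## 5 Related Work

**Neuro-Symbolic Learning.** The risk and the rank criterion are due to Tao et al. (2024). Wang, Tsamoura, and Roth (2023) prove learnability when distinct constant label sequences have distinct concepts, and show that this condition is incomparable with matrix invertibility. He and Li (2025) characterise learnability by consistency minimisation through the uniqueness of a solution to a constraint problem. Example 1 satisfies none of these three conditions, since every constant labelling is sorted. Gao and Jiang (2026) show that abductive training can fail on identifiable tasks, an optimisation issue that we do not address.

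**Weakly Supervised Learning.** The TL-Risk is a forward-corrected loss (Patrini et al. 2017). For unsupervised speech recognition, Yang et al. (2026) give examples showing that a full-rank condition cannot simply be dropped in the absence of further constraints. Sparsity and low noise have been used to compress label spaces (Hsu et al. 2009; Nueve et al. 2024). In those works the embedding is chosen freely, while ours must arise by counting facts.

**Convex Geometry.** Bárány and Füredi (1988) studied convex position for exponentially many random points. The size bound in Theorem 3 is a projective counterpart of the lattice-polytope bound of Andrews (1963), and follows the route of Reisner, Schütt, and Werner (2001). The amplification bound uses the approximation theorem of Naszódi, Nazarov, and Ryabogin (2020).

## 6 Conclusion

For posteriors with at most $k$ nonzero entries, the rank needed by the TL-Risk can fall from $c$ to $2k+1$ and no further. Random knowledge bases with enough clauses exceed the rank criterion by an exponential factor. For deterministic and nearly deterministic labels, the costs in size and noise amplification have exact exponents. The corresponding exponents for $k\ge2$, and finite-sample rates, remain open.

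# Supplementary Material

## A Proofs

We use the following observation twice. Let $\pi$ be the label prior. Given $\eta\in\Delta_c$, choose $\lambda>0$ with $\lambda\eta\le\pi$. Create one input of mass $\lambda$ with posterior $\eta$. For each $j$, create one input of mass $\pi_j-\lambda\eta_j$ with posterior $e_j$. We call this the *test distribution* of $\eta$.

### A.1 Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Suppose that all sets of at most $k$ labels are faces. Let $Q^\top g=Q^\top\eta$, where $\eta$ has support $S$ and $|S|\le k$. The functional for $S$ shows that $g$ vanishes outside $S$. For each $j\in S$, the functional for $S\setminus\{j\}$ then gives $g_j=\eta_j$.

Conversely, suppose that $S$ is not a face and $|S|\le k$. The rows sum to one, so $S$ is nonempty. By the theorem of the alternative, there is $v$ with $Q^\top v=0$ whose restriction to the complement of $S$ is nonnegative and nonzero. Summing the coordinates of $Q^\top v$ gives $\sum_jv_j=0$. If $\eta$ is uniform on $S$, then $\eta+tv\in\Delta_c$ for small $t>0$. Hence (1) has a second solution on the test distribution of $\eta$. ∎

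*Theorem 1.* Suppose that the rank $r$ satisfies $r<c$ and $r\le2k$. Some nonzero $v$ with at most $2k+1$ nonzero entries has $Q^\top v=0$. Its entries sum to zero, so both signs occur, and one sign occurs on a set $S$ of at most $k$ labels. A functional witnessing that $S$ is a face would be nonzero on $Q^\top v$. So $S$ is not a face.

For sorted sequences of length $m=2k+1$, the number of facts with $y_i=j$ is
$$b_i(j)=\binom{j+i}{i}\binom{c-1-j+2k-i}{2k-i},\qquad 0\le i\le2k.$$
Each $b_i$ is a polynomial of degree $2k$. At $j=-(l+1)$, the polynomial $b_l$ is nonzero and every $b_i$ with $i>l$ vanishes. The $b_i$ therefore form a basis of the polynomials of degree at most $2k$, and the rank is $\min\{c,2k+1\}$. For $|S|\le k$, the polynomial $\prod_{s\in S}(j-s)^2$ is a linear functional of $n_j$ and witnesses that $S$ is a face. ∎

### A.2 Proof of Theorem 2

Implicit constants may depend on $k$ and $\varepsilon$, and "with high probability" refers to $m\to\infty$. Put
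$$I(s)=\tfrac12(s-1-\ln s),\qquad\text{so that}\qquad I(1/e)=\frac1{2e}.$$
Chernoff's bound gives $\Pr[\chi^2_d\le sd]\le e^{-dI(s)}$ for $s<1$, and the same bound for the upper tail when $s>1$.

**Step 1: reduction to Gaussian points.** Let $a_j\in\mathbb R^m$ count the clauses that have label $j$ at each location. Then $n_j=(a_j,\ c^{m-1}\mathbf 1-a_j)$. So the rank is at most $m+1$, and the linear functionals of $n_j$ are exactly the affine functions of $a_j$. We may therefore translate and rescale the points $a_j$ without changing the faces.

Let $\sigma_Y$ indicate that $Y$ is a clause. After centring and rescaling, the points have coordinates
$$z_{ji}=\big(\theta(1-\theta)c^{m-1}\big)^{-1/2}\sum_Y(\sigma_Y-\theta)\big(\mathbb 1[y_i=j]-1/c\big).$$
Their covariance is
$$\mathbb E z_{ji}z_{j'i'}=\mathbb 1[i=i']\,\big(\mathbb 1[j=j']-1/c\big).$$
This is also the covariance of $(\xi_j-\bar\xi)_j$, where the $\xi_j$ are independent standard Gaussian vectors in $\mathbb R^m$ and $\bar\xi$ is their mean.

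Yurinskii's coupling (Pollard 2002, Chapter 10) states the following. Let $Z$ be a sum of independent centred vectors in $\mathbb R^p$ whose cubed norms have total expectation $\beta$. For each $\delta>0$, $Z$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that
$$\Pr[\|Z-G\|>3\delta]\le C\,b\,(1+|\ln b|/p),\qquad b=\beta p/\delta^3,$$
where $C$ is absolute. In our case $p=mc$ and
$$\beta p\le(mc)^{5/2}\big(\theta(1-\theta)c^m\big)^{-1/2}\to0.$$
Translate all $z_j$ by $\bar\xi$. For any fixed $\delta>0$, we may then assume that with high probability
$$\max_j\|z_j-\xi_j\|\le\delta.\tag{2}$$

**Step 2: chains of obstacles.** Let $T$ be a nonempty set of at most $5k$ labels. Write $\rho_Tu_T$, with $\|u_T\|=1$, for the point of the affine hull of $(\xi_j)_{j\in T}$ nearest to the origin. Thus $\langle u_T,\xi_j\rangle=\rho_T$ for $j\in T$.

Call $j\notin T$ an *obstacle* for $T$ if $\langle u_T,\xi_j\rangle\ge\rho_T-1$. A *chain* from $T$ is a sequence $j_1,\dots,j_L$ in which each $j_l$ is an obstacle for $T\cup\{j_1,\dots,j_{l-1}\}$.

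**Lemma 1.** *Let $m$ be large and $|T|+L\le5k$. Condition on $(\xi_j)_{j\in T}$, and suppose that $\rho=\rho_T$ satisfies $(L-1)\rho^2\le3m/4$. A given sequence of $L$ distinct labels outside $T$ is a chain with probability at most $(3e^{\rho-\rho^2/2})^L$.*

*Proof.* We use induction on $L$, the case $L=0$ being trivial. Let $h=\langle u_T,\xi_{j_1}\rangle-\rho$, and let $w$ be the component of $\xi_{j_1}$ orthogonal to the linear span of the points of $T$. These are independent.

After projecting out the directions within the old affine hull, the new affine hull is the line through $\rho u_T$ and $(\rho+h)u_T+w$. Its squared distance from the origin is
$$\rho^2(1-V),\qquad V=\frac{h^2}{h^2+\|w\|^2}.$$
By induction, the remaining labels form a chain with conditional probability at most
$$(3e^{\rho-\rho^2/2})^{L-1}e^{(L-1)\rho^2V/2}\le(3e^{\rho-\rho^2/2})^{L-1}e^{3mV/8}.$$

On $h\ge-1$, the density of $h$ is at most $e^{\rho-\rho^2/2}$ times the standard normal density. It thus suffices to show that $\mathbb Ee^{3mV/8}\le3$ when $h$ is standard normal. In that case $V$ is independent of $h^2+\|w\|^2$, so $\mathbb E[h^2\mid V]=dV$ with $d=m-|T|+1$. Jensen's inequality gives
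$$\mathbb Ee^{3mV/8}\le\mathbb Ee^{3mh^2/(8d)}=\Big(1-\frac{3m}{4d}\Big)^{-1/2},$$
which tends to 2. ∎

**Step 3: below the threshold.** Assume $\ln c\le(1-\varepsilon)m/(2ek)$. For a constant $\kappa>0$ depending only on $k$, the following hold with high probability.

(a) Every $\xi_j$ has norm at most $2\sqrt m$.

(b) Every matrix formed by at most $5k$ of the $\xi_j$ has least singular value at least $\kappa\sqrt m$.

(c) Every set $S$ of $k$ labels has $k\rho_S^2\ge m/e$.

Statement (a) follows from $I(4)>1/(2e)$.

For (b), the least singular value is at least $(5k)^{-1/2}$ times the least distance from a column to the span of the others. Each squared distance is a $\chi^2$ variable with more than $m-5k$ degrees of freedom. There are $e^{O(m)}$ such distances, and $I(s)\to\infty$ as $s\to0$, so a union bound applies.

For (c), the centroid of $S$ is independent of the differences of its points. Hence $k\rho_S^2\sim\chi^2_{m-k+1}$, and the failure probability is at most $c^ke^{-m/(2e)+O(1)}\to0$.

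Now fix a set $S$ of $k$ labels and put
$$s=k\rho_S^2/m,\qquad L=\lfloor3m/(4\rho_S^2)\rfloor+1.$$
By (a) and (c), only $s\in[1/e,4k]$ matters. In this range $L\le4k$, $L\rho_S^2>3m/4$ and $2\ln c/\rho_S^2\le1/(es)\le1$. By Lemma 1, the conditional probability that $S$ has a chain of length $L$ is at most
$$c^L\big(3e^{\rho_S-\rho_S^2/2}\big)^L\le\exp\Big(-\frac{3m}8\Big(1-\frac1{es}\Big)+O(\sqrt m)\Big).$$
On the same range, the density of $s$ is $e^{-mI(s)+O(\log m)}$. Let $\psi(s)=I(s)+\frac38\big(1-\frac1{es}\big)$. Then
$$2s^2\psi'(s)=s^2-s+\frac3{4e}>0,$$
because $e<3$. So $\psi(s)\ge\psi(1/e)=1/(2e)$. The expected number of sets $S$ with $s\in[1/e,4k]$ and such a chain is therefore at most
$$c^ke^{-m/(2e)+O(\sqrt m)}\to0.$$

Consequently, with high probability, adding obstacles one at a time extends every $S$ to a set $T$ of at most $5k$ labels that has no obstacle. We show that $T$ is a face of the points $z_j$.

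By (2) and (b), the points $(z_j)_{j\in T}$ have least singular value at least $\kappa\sqrt m/2$. There is thus a vector $v$ with
$$\|v\|\le\frac{2\sqrt{5k}\,\delta}{\kappa\sqrt m}\qquad\text{and}\qquad\langle u_T+v,z_j\rangle=\rho_T\quad(j\in T).$$
For $j\notin T$ and a sufficiently small constant $\delta$,
$$\langle u_T+v,z_j\rangle<\rho_T-1+\delta+3\sqrt m\,\|v\|<\rho_T.$$
So $T$ is a face.

The points of $T$ are linearly independent, so every subset of $T$ is also a face. To see this, add to the witness for $T$ a small multiple of a functional that is 0 on the subset and 1 on the rest of $T$. If $c<k$, the same argument applies directly to $T=[c]$, with witness zero. Proposition 1 now gives part 1.

**Step 4: above the threshold.** Assume $\ln c\ge(1+\varepsilon)m/(2ek)$. Select $k+1$ disjoint groups of labels, each of size
$$n=\big\lceil e^{(1+3\varepsilon/4)m/(2ek)}\big\rceil.$$
We first use a truncated second moment to find one point in each of the first $k$ groups such that their centroid is short.

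Let $\nu$ be the law of $k$ vectors whose $m$ coordinate $k$-tuples are independent centred Gaussians with covariance
$$\mathrm{Id}-\frac{1-1/e}{k}\mathbf 1\mathbf 1^\top.$$
For a nonempty set $J$ of the $k$ indices, let $\Lambda_J$ be the density of the $J$-marginal of $\nu$ with respect to the standard Gaussian law. Write $\Lambda$ for the full density. Under $\nu$, the law of large numbers and the convexity of $I$ give
$$\frac1m\ln\Lambda_J\to I\Big(1-\frac{(1-1/e)|J|}{k}\Big)\le\frac{|J|}{2ek},\qquad\frac1m\|\text{centroid}\|^2\to\frac1{ek}.$$
Put $K_J=e^{(1+\varepsilon/2)|J|m/(2ek)}$. Let $E$ be the event that $\Lambda_J\le K_J$ for all $J$ and that the centroid has squared norm at most $(1+\varepsilon/4)m/(ek)$. Then $\nu(E)\to1$.

Let $W$ be the average of $\mathbb 1_E\Lambda$ over the $n^k$ tuples, so that $\mathbb EW=\nu(E)$. Disjoint tuples are independent. For two tuples that agree exactly on $J\ne\emptyset$, condition on their common points. This bounds the expected product of their terms by
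$$\mathbb E\big[\Lambda_J^2\,\mathbb 1[\Lambda_J\le K_J]\big]\le K_J.$$
Hence $\operatorname{Var}W\le\sum_{J\ne\emptyset}n^{-|J|}K_J\to0$. With high probability, some tuple $S$ satisfies $E$.

Next put $R^2=(1+\varepsilon/2)m/(ek)$. Each halfspace $\{\langle u,\cdot\rangle>R\}$ with $\|u\|=1$ has Gaussian measure $q=e^{-R^2/2-O(\log m)}$, so $qn=e^{\Omega(m)}$. Halfspaces have VC dimension $m+1$. By the $\varepsilon$-net theorem (Blumer et al. 1989), the last group meets all these halfspaces except with probability at most
$$2\big(2en/(m+1)\big)^{m+1}2^{-qn/2}\to0.$$

Thus, in every unit direction, some point lies beyond the centroid of $S$ by $\Omega(\sqrt m)$. By (2), the same holds for the points $z_j$. An affine function that vanishes on $S$ vanishes at its centroid, so it is either identically zero or negative at some $z_j$. Hence $S$ is not a face, which proves part 2. ∎

### A.3 Proof of Theorem 3

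*Part 1.* We use the following theorem of Reisner, Schütt, and Werner (2001). For $d\ge2$, every $d$-dimensional polytope with $n\ge n_d$ vertices has a vertex whose deletion removes at most a fraction $C_dn^{-(d+1)/(d-1)}$ of its volume.

The removed region contains a nondegenerate simplex spanned by vertices. Indeed, join the deleted vertex to $d$ affinely independent vertices of a facet of the remaining polytope that is visible from it. If the remaining polytope is flat, any nondegenerate simplex on the vertices will do.

The size is always at least $c$, so we may assume that $c$ is large in terms of $r$. Since $\sum_j\|n_j\|_1=mN$, at least $c/2$ labels have
$$\|n_j\|_1\le H:=2mN/c.$$
Keep only these labels, and let $s\le r$ be the dimension of the span of their count vectors. Each label is a face, so these vectors generate distinct extreme rays. In particular, $s\ge3$.

Project onto $s$ coordinates chosen so that the projection is injective on this span. We obtain nonzero vectors in $\mathbb Z_{\ge0}^s$ with coordinate sums at most $H$. Dividing each by its coordinate sum gives at least $c/2$ vertices of an $(s-1)$-dimensional polytope inside $\Delta_s$.

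The volume of a nondegenerate simplex on these vertices, relative to $\Delta_s$, is the absolute value of a nonzero integer determinant divided by $s$ coordinate sums. It is therefore at least $H^{-s}$. Comparing the two volume bounds gives
$$H^{-s}\le C_{s-1}(c/2)^{-s/(s-2)}.$$
Hence $H=\Omega_r(c^{1/(s-2)})=\Omega_r(c^{1/(r-2)})$. Since $mN=cH/2$, the claim follows.

*Part 2.* Let $P$ be the convex hull of the rows of $Q$. It has dimension $d=r-1\ge2$. Write its centre of mass as $Q^\top\mu$ with $\mu\in\Delta_c$.

By Naszódi, Nazarov, and Ryabogin (2020), for each $t\in(0,1/2)$ there is a polytope $P'$ with at most $C^dt^{-(d-1)/2}$ vertices such that
$$(1-t)P+tQ^\top\mu\subseteq P'\subseteq P,$$
where $C$ is absolute. By Carathéodory's theorem, $P'$ lies in the convex hull of the rows indexed by a set $U$ with $|U|\le(d+1)C^dt^{-(d-1)/2}$.

Take $t=C_1c^{-2/(d-1)}$, where the absolute constant $C_1$ is large enough to make this bound less than $c$ for all $d\ge2$. We show that $A(B)\ge1/(2t)$. If $t\ge1/2$, this follows from $A(B)\ge1$.

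Otherwise choose $i\notin U$ and put $\eta=(1-t)e_i+t\mu$. Then $Q^\top\eta\in P'$, so some $g\in\Delta_c$ with $g_i=0$ has $Q^\top g=Q^\top\eta$. On the test distribution of $\eta$, predict $g$ at the input with posterior $\eta$ and the true posterior elsewhere. By (1), this predictor minimises the TL-Risk. Its error is at least $\lambda(1-t)$, while the Bayes error is at most $\lambda t$. Thus
$$A(B)\ge\frac1{2t}=\frac{c^{2/(r-2)}}{2C_1}.\qquad∎$$

### A.4 Proof of Theorem 4

**Count vectors.** The unit sphere in $\mathbb R^{r-1}$ contains $\Omega_r(H^{r-2})$ distinct points $p/q$ with $p\in\mathbb Z^{r-1}$ and integer $1\le q\le H$. This count is classical; see Kelmer and Yu (2023). Choose $H=O_r(c^{1/(r-2)})$, with $H\ge6$, so that there are at least $c+6$ such points.

Select $c$ distinct points $\omega_j=p_j/q_j$ as follows. If $c$ is odd, begin with
$$(q;p)=(6;\,6,0),\quad(5;\,-3,4),\quad(5;\,-3,-4),$$
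padded with zeros. Take all other points in pairs $(q;\pm p)$, multiplied by a positive integer so that $H/2\le q\le H$. Then $\sum_jp_j=0$. Define
$$n_j=(q_j,\ q_j+p_{j1},\ \dots,\ q_j+p_{j,r-1}).$$
The entries are integers in $[0,2H]$. All $r$ columns have the same sum $N=\sum_jq_j$, and
$$(c-3)H/2\le N\le cH.$$

**Realisation by distinct facts.** By integrality of flows, a nonnegative matrix with integer row and column sums can have each entry rounded up or down without changing these sums.

Round the matrix $(n_{j0}n_{j'1}/N)_{j,j'}$ in this way. This gives multiplicities $M_{jj'}$ for the prefixes $(y_0,y_1)=(j,j')$. They are at most $K=\lceil2H^2/N\rceil$, which is $O_r(1)$ because $H=O_r(c)$.

Next round the matrix $(M_{jj'}n_{j''2}/N)$, with rows indexed by $(j,j')$ and columns by $j''$. Its entries are at most $2HK/N\le1$ for large $c$. The result is a set of $N$ distinct triples with the required counts at locations 0, 1 and 2.

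Fill each remaining location in any way that matches its column of counts. Declare the resulting $N$ sequences to be the facts of a single concept. The size is $rN=O_r(c^{(r-1)/(r-2)})$.

**Faces.** With one concept, $Q_j=n_j/\|n_j\|_1$. Since $|\sum_lp_{jl}|\le\sqrt{r-1}\,q_j\le rq_j/2$, we have
$$rq_j/2\le\|n_j\|_1\le3rq_j/2.$$
The pair $(q_j,p_j)$ is a linear function of $n_j$. For each label $i$, there is therefore a linear functional $\phi_i$ with
$$\phi_i(Q_j)=\frac{r\,\big(q_j-\langle\omega_i,p_j\rangle\big)}{4\|n_j\|_1}=\frac{rq_j}{4\|n_j\|_1}\big(1-\langle\omega_i,\omega_j\rangle\big).$$
For $j\ne i$, the number $1-\langle\omega_i,\omega_j\rangle$ is a positive integer multiple of $1/(q_iq_j)$ and is at most 2. With $\gamma=1/(6H^2)$, we obtain
$$\phi_i(Q_i)=0,\qquad\gamma\le\phi_i(Q_j)\le1\quad(j\ne i).$$
So the knowledge base is 1-decipherable. Its rank is at most $r$. For large $c$, a smaller rank would contradict Theorem 1 or part 1 of Theorem 3.

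**Amplification.** Suppose that $Q^\top g=Q^\top\eta$ at some input, and let $i$ maximise $\eta_i$. Then
$$\gamma(1-g_i)\le\phi_i(Q^\top g)=\phi_i(Q^\top\eta)\le1-\eta_i.$$
If $g$ predicts $i$, its conditional error is $1-\eta_i$. Otherwise $g_i\le1/2$, so its conditional error is at most $1\le(2/\gamma)(1-\eta_i)$. Integrating over inputs gives
$$A(B)\le2/\gamma=12H^2=O_r\big(c^{2/(r-2)}\big).\qquad∎$$

**The logarithmic-rank variant.** For large even $c$, take $r-1=H^2$ to be a sufficiently large perfect square of order $\log c$. Let $q_j=H$, and choose the $p_j\in\{\pm1\}^{r-1}$ at random in antipodal pairs. By Hoeffding's inequality and a union bound, some choice has $\langle\omega_i,\omega_j\rangle\le1/2$ for all $i\ne j$. The same construction then works with $\gamma=1/12$ and rank at most $r$, giving $A(B)\le24$.

### A.5 Proof of Proposition 2

Fix the lengths of the three numerals and all the carries. The digit columns can then be filled independently. So the number of such facts with digit $j$ at a given digit location is a constant times the number of solutions of
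$$\alpha+\beta+\kappa=\gamma+b\kappa'.$$
Here the carries $\kappa,\kappa'\in\{0,1\}$ are fixed, and one of $\alpha,\beta,\gamma$ equals $j$. Each of the other two ranges over $\{0\}$ for an absent digit, $\{1,\dots,b-1\}$ for the leading digit of a multi-digit numeral, or $\{0,\dots,b-1\}$ otherwise.

Let $2\le j\le b-2$.

- If $\gamma=j$, the prescribed value of $\alpha+\beta$ stays in $[1,b-2]$ when $\kappa'=0$, and in $[b+1,2b-2]$ when $\kappa'=1$.
- If $\alpha=j$, the prescribed value of $\gamma-\beta$ stays in $[2,b-1]$ when $\kappa'=0$, and in $[2-b,-1]$ when $\kappa'=1$. The case $\beta=j$ is symmetric.

On each of these four intervals, and for each choice of ranges, the number of solutions is an affine function of the prescribed value. Summing over numeral lengths and carries shows that $n_j$ is affine in $j$ for $2\le j\le b-2$. For $b\ge6$, this gives $n_2+n_4=2n_3$. Hence $\{3\}$ is not a face, and Proposition 1 applies. ∎
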